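# Audits Do Not Add Up: The Collaborative Evaluation Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Evaluation Game of Wang, Garcia Bourrée, Kermarrec and Corruble, a trainer who translates its whole dataset once per round covers a $p$-point circle benchmark in about $\log_2 p$ rounds. We ask whether $d$ evaluators, probing $d$ independent directions, hold out $d$ times longer. They do not, even for $d=2$. If each query may combine the transformations of $k$ evaluators, the covering time is
$$(1+o(1))\,d\,\max\{1,\ 2\log p/\log(d/k)\}$$
as $p$ and $d/k$ grow, provided the trainer's generalization range is sub-critical. We also treat larger ranges and determine the optimal miss ratio throughout the game. The lower bounds come from entropy. The matching strategy rests on a list of $(1+o(1))d$ integer vectors whose subset sums contain every nonnegative $k$-sparse vector with entries up to $(d/k)^{1/2-o(1)}$. The same construction shows that the smallest set of integers whose subset sums contain the first $n$ powers of two has size $(2+o(1))n/\log_2 n$.

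## 1 Introduction

A model can pass a safety benchmark by being patched on the tested prompts alone. Wang et al. [1] formalize this as a game. An evaluator generates queries by a group action, and a trainer absorbs them and augments its data by a group action of its own. Under *batch augmentation*, the trainer applies one transformation per round to as much of its data as it likes. When both players rotate a circle by multiples of $1/p$, the trainer doubles its data each round and exhausts the benchmark in logarithmic time.

An obvious response is to hire more evaluators, each with a transformation unrelated to those of the others. Their orbits then lie along different coordinate axes, and a translation that doubles the coverage of one axis moves the data off all the others. This suggests that the trainer must deal with the evaluators one at a time. **Do the covering times of independent audits add up?**

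Counting does not decide the question. The joint benchmark has about $dp$ points, so it gives a lower bound of only about $\log_2(dp)$ rounds. Treating the evaluators separately takes about $d\log_2p$ rounds. Our contributions are the following.

1) **The sharp covering time.** For $p\ge\sqrt d$ and large $d$, the answer is $(2+o(1))\,d\log p/\log d$. Theorem 1 extends this to queries built by coalitions of $k$ evaluators and to every generalization range.

2) **The optimal miss ratio.** After a fraction $\lambda$ of the covering time, the best trainer still misses a random coalition query with probability $1-\lambda^k+o(1)$ (Theorem 2). The evaluators secure this without observing the trainer.

3) **Subset sums containing all sparse vectors.** Theorem 3 provides the construction behind the trainer's strategy. It also gives the asymptotic rank of a geometric progression in the sense of Moulton [2].

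## 2 Background and related work

**The Evaluation Game.** For one evaluator on the circle, with groups of orders $p$ and $q$ and $g=\gcd(p,q)\ge2$, Wang et al. [1] prove that the sub-critical batch covering time is $\Theta(p/g+\log g)$. They name collaboration between evaluators as future work, without giving a model for it.

**Covering by subset sums.** A whole finite group $G$ is covered by the ordered subproducts of $\log_2|G|+O(\log\log|G|)$ elements [3]. Subsets can be much more expensive relative to their size. Lev and Yuster [4] and Candela and Helfgott [5] obtain lower bounds by adding many elements of the subset, as in the coin-weighing problem [6]. Our lower bound is an entropy version of that argument, adapted to absorbed queries and approximate coverage. The sharp examples in [5] are sets selected inside a given set of subset sums. Here the set is prescribed and the generators have to be found.

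**Ranks of integer sets.** Moulton [2], Develin [7] and Mills [8] study the least number of integers whose subset sums contain a given set. For geometric progressions, the upper bounds we know from this literature are linear in the length.

**Batch codes and widths.** Affine planes and expanders are standard sources of disjoint recovery sets in batch codes [9, 10]. We borrow these designs, together with the usual closure and unique-neighbor arguments for expanders (see, e.g., [11]). Over the reals, the scale $\sqrt{d/k}$ is familiar from Kashin's width estimates [12]. Our setting requires exact integer identities, coefficients in $\{0,1\}$, and no constant-factor loss in the number of generators.

To our knowledge, none of these works determines the cost of covering a union of coordinate subgroups.

## 3 Framework: collaborative evaluation games

### 3.1 Game description

The query space is $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with the sup metric. Fix $p\ge2$ and identify the grid of mesh $1/p$ with $A=(\mathbb Z/p\mathbb Z)^d$. Write $[d]=\{1,\dots,d\}$, and let $e_1,\dots,e_d$ be the standard basis. Logarithms are in base 2 unless indicated.

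At round $n$ the evaluators send one query $\omega_n$, starting with $\omega_0=0$. The trainer starts from $D_0=\emptyset$ and plays the batch move of [1]. It chooses $h_n\in H_{\rm train}$ and $C_n\subseteq D_n\cup\{\omega_n\}$, and sets
$$D_{n+1}=D_n\cup\{\omega_n\}\cup(h_n+C_n).$$
A point is *covered* at round $n$ if it lies in the open neighborhood $V_\varepsilon(D_n)$, where $0<\varepsilon\le1/2$ is the generalization range.

### 3.2 Coalitions as group actions

Evaluator $j$ translates the $j$-th coordinate by multiples of $1/p$. The orbit of a coalition $T\subseteq[d]$ is therefore the subgroup $A_T$ of vectors supported on $T$. With coalitions of size $k$, all queries come from
$$\Omega_k=\bigcup_{|T|=k}A_T .$$
This is the set of *$k$-sparse* vectors, those with at most $k$ nonzero entries. The case $k=1$ describes $d$ separate audits of one model. The same set also models a single evaluator who composes at most $k$ primitives from a library of $d$.

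Unless stated otherwise, $H_{\rm train}=A$, so the trainer has all the evaluators' transformations. The critical range of [1] is then $\varepsilon^\star=1/p$. We write $N$ for the first round at which all of $\Omega_k$ is covered under optimal play by the trainer.

## 4 Theoretical analysis

**Set up.** The *cube* $\Sigma(h_1,\dots,h_n)$ is the set of subset sums of its generators, and $n$ is its *dimension*. A trainer who always translates all its data builds any cube of dimension $n$ in $n$ rounds. Put
$$m=\frac dk,\qquad R=\min\Big\{p,\frac1\varepsilon\Big\},\qquad \theta=\max\Big\{1,\frac{2\log R}{\log m}\Big\},\qquad \sigma=\begin{cases}0,&\varepsilon\le\varepsilon^\star,\\ 1,&\varepsilon>\varepsilon^\star.\end{cases}$$
Unless stated otherwise, asymptotics are taken as $\min\{p,m\}\to\infty$, uniformly in all other parameters.

**Example.** Take $k=1$ and $\varepsilon\le\varepsilon^\star$. One evaluator forces at least $\log p-1$ rounds, because $|D_n|<2^{n+1}$. For two evaluators, note that
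$$\Sigma\big((1,0),(0,1),(-1,-1)\big)\supseteq\{0,\pm e_1,\pm e_2\}.$$
Scale these three generators by $1,3,9,\dots$. By balanced ternary expansion, both axes are covered in $3\lceil\log_3p\rceil\approx1.893\log p$ rounds, which is less than $2\log p$ for large $p$. A related use of the all-ones vector appears in [5, Proposition 2.3].

For a larger saving, identify $[d]$ with an affine plane of order $\sqrt d$ and choose $M\le\sqrt d$ directions. As generators, take the indicator vectors of the $M\sqrt d$ lines in these directions, together with $-e_1,\dots,-e_d$. To obtain $te_j$ with $0\le t\le M$, add $t$ lines through $j$ and remove each of their other points. About $d$ rounds thus handle nearly $\frac12\log d$ bits on every axis.

**Phase diagram.** This rate is optimal, and it persists for coalitions with $d/k$ in place of $d$.

**Theorem 1 (Covering time).** *Whatever the queries,*
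$$N=(\theta-\sigma+o(\theta))\,d .$$
*The upper bound is attained by a strategy whose translations do not depend on the queries. The lower bound holds even if the trainer chooses the queries.*

| Regime | $R\le\sqrt{d/k}$ | $R>\sqrt{d/k}$ |
|---|---|---|
| Sub-critical, $\varepsilon\le1/p$ | $d$ | $2d\,\dfrac{\log p}{\log(d/k)}$ |
| Super-critical, $\varepsilon>1/p$ | $o(d)$ | $2d\,\dfrac{\log(1/\varepsilon)}{\log(d/k)}-d$ |

*Table 1: Batch covering time, up to an error $o(\theta d)$.*

**Miss ratio.** The existence of an uncovered query does not mean that a black-box evaluator can find one. Let $\nu$ be the law of a uniform point of $A_T$, where $T$ is a uniform $k$-subset of $[d]$. If each query after the first is drawn afresh from $\nu$, the expected miss ratio at round $n$, given the past, is $\bar r_n=1-\nu(V_\varepsilon(D_n))$.

**Theorem 2 (Miss ratio).** *Suppose that $\sigma=0$, or that $\theta$ stays bounded away from 1. Fix $\lambda\in(0,1)$ and let $n=\lfloor\lambda(\theta-\sigma)d\rfloor$. Every play satisfies*
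$$\bar r_n\ge1-\lambda^k-o(1).$$
*One strategy, independent of $\lambda$, achieves $\bar r_n\le1-\lambda^k+o(1)$.*

The optimal miss ratio therefore falls linearly for separate audits. For large coalitions it stays near 1 and drops abruptly at the covering time.

**The trainer's construction.** When $k>1$, lines through different target points collide, and the affine-plane argument fails. We replace the plane by two expanders. The first makes the collisions rare and of bounded multiplicity, and the second removes them.

**Theorem 3 (Sparse cubes).** *For every $\delta\in(0,1/4)$ there is $m_0$ with the following property. If $d/k\ge m_0$, there is an integer matrix $B$ with $d$ rows and at most $\delta d$ columns such that every $k$-sparse $x\in\mathbb Z^d$ with entries in $[0,(d/k)^{1/2-\delta}]$ can be written*
$$x=By+w$$
*with $0/1$ vectors $y$ and $w$. In particular, all these vectors lie in one cube of dimension at most $(1+\delta)d$.*

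By Theorem 1, the exponent $1/2$ cannot be increased.

**Conclusion.** Consider the sub-critical regime with $p\ge\sqrt d$. Covering all of $A$, the analogue of a complete fix, takes $(1+o(1))d\log p$ rounds. Passing the benchmark costs a fraction $(2+o(1))/\log(d/k)$ of that. Coalitions of size $d^{o(1)}$ gain nothing to first order, while coalitions of size $d^\alpha$ with $\alpha<1$ multiply the covering time by $1/(1-\alpha)$. Finally, when $\theta$ is bounded, raising $\varepsilon$ just above $\varepsilon^\star$ saves the trainer one round per evaluator.

## 5 Further consequences

The first consequence extends the sub-critical batch bound of [1], which is the case $d=1$.

**Corollary 4 (Mismatched groups).** *Let $k=1$, $H_{\rm train}=(\frac1q\mathbb Z/\mathbb Z)^d$, $g=\gcd(p,q)$ and $\varepsilon\le g/(pq)$. Suppose the evaluators take turns along their cyclic walks, sending the points $0,\frac{e_1}p,\dots,\frac{e_d}p,\frac{2e_1}p,\dots$ of $\mathbb T^d$. Then, with absolute constants, for all $d,q\ge1$ and $p\ge2$,*
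$$N=\Theta\Big(d\Big(\frac pg+\frac{\log g}{\log 2d}\Big)\Big).$$

The term $p/g$, spent waiting for queries, adds across evaluators. The term $\log g$, spent augmenting, does not.

**Corollary 5 (Geometric progressions).** *Fix an integer $\beta\ge2$. As $n\to\infty$, the smallest set of integers whose subset sums contain $1,\beta,\dots,\beta^{n-1}$ has size $(2+o(1))\,n/\log_\beta n$.*

For $\beta=2$, the lower bound already follows from [5, Proposition 2.1]. Our contribution is the matching upper bound.

Commutativity matters to the evaluators. If each cyclic group is replaced by the alternating group $\mathfrak A_5$, then $d$ separate audits are covered in $O(\log^2d)$ rounds (Remark A.7).

## 6 Limitations and broader impacts

**Limitations.** We do not determine the order of the $o(d)$ entry of Table 1, or the leading constant for fixed $d/k$. The evaluators share one query per round. The results concern the coverage model of [1], and we have not tested them on language models.

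**Broader impacts.** The upper bounds describe how a trainer could pass several audits cheaply. The lower bounds hold against every batch strategy, so they give auditors a guarantee within the model.

## 7 Conclusion

Independent audits do not add up under batch augmentation, but the loss is at most logarithmic. In the sub-critical regime with fine orbits, $d$ evaluators hold out as long as about $2d/\log d$ evaluators faced one after another. Finding the exact constant for two evaluators is a natural next problem.

## A Theory Appendix

Section A.1 describes the trainer's data, and §A.2 proves the lower bound of Theorem 1. Section A.3 proves Theorem 3, which §A.4 turns into the matching strategy. Section A.5 proves Theorem 2, and §A.6 proves the claims of Section 5.

### A.1 Preliminaries

Two points of $A$ are at distance less than $\varepsilon$ exactly when their difference has an integer lift with all entries of absolute value less than $\varepsilon p$. If $\sigma=0$, this forces equality.

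We use the standard bound [13] that an integer-valued random variable $X$ of variance at most $v$ has entropy
$$\mathsf H(X)\le\tfrac12\log\big(2\pi e(v+\tfrac1{12})\big).\tag{1}$$

**Lemma A.1 (Dataset form).** *In every play,*
$$D_n\subseteq\{\omega_0,\dots,\omega_{n-1}\}+\Sigma(h_0,\dots,h_{n-1}).$$
*If the trainer always translates all its data, then $D_n\supseteq\{\omega_0,\dots,\omega_j\}+\Sigma(h_j,\dots,h_{n-1})$ for every $j<n$.*

*Proof.* We have $D_{n+1}\subseteq(D_n\cup\{\omega_n\})+\{0,h_n\}$, with equality when all data are translated. Both claims follow by induction. ∎

### A.2 The lower bound

**Lemma A.2 (Entropy inequality).** *Let $T_1,\dots,T_\mu\subseteq[d]$ have union $U$. Suppose that at least a fraction $\gamma>0$ of each $A_{T_j}$ is covered at round $n$. For any $\Lambda\ge\frac12\log(24\mu)$,*
$$|U|\log p\le n\min\{\Lambda,\log2p\}+\mu\log(2/\gamma)\qquad\text{if }\sigma=0,$$
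$$|U|\big(\log(1/\varepsilon)-\Lambda\big)\le n\Lambda+\mu\log(2/\gamma)\qquad\text{if }\sigma=1.$$

*Proof.* Fix the play. Let $Z_1,\dots,Z_\mu$ be independent, with $Z_j$ uniform on the covered part of $A_{T_j}$, and put $Z=\sum_jZ_j\in A_U$. Independent uniform elements of the subgroups $A_{T_j}$ have a sum that is uniform on $A_U$. Each value of $Z$ therefore has probability at most $\gamma^{-\mu}p^{-|U|}$, so
$$\mathsf H(Z)\ge|U|\log p-\mu\log(1/\gamma).$$

Using Lemma A.1, fix for each covered $z\in A$ a representation
$$z\equiv\omega_{\iota(z)}+\sum_{i<n}\xi_i(z)h_i+\eta(z)\pmod p.$$
Here $\iota(z)<n$, $\xi_i(z)\in\{0,1\}$, and $\eta(z)\in\mathbb Z^d$ satisfies $\|\eta(z)\|_\infty<\varepsilon p$. Then $Z$ is determined by the following data.

- The multiset of indices $\iota(Z_j)$. It takes at most $\binom{n+\mu-1}{\mu}\le2^{n+\mu}$ values.
- The $n$ sums $\sum_j\xi_i(Z_j)$, reduced modulo $p$. Each sum has independent terms, hence variance at most $\mu/4$. By (1), its entropy is at most $\frac12\log(6\mu)\le\Lambda-1$. After reduction, the entropy is also at most $\log p$.
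- The coordinates of $\sum_j\eta(Z_j)$ in $U$. These vanish if $\sigma=0$. Otherwise $\varepsilon p>1$, and each has variance at most $\mu(\varepsilon p)^2$, hence entropy at most $\Lambda+\log(\varepsilon p)$.

Subadditivity of entropy gives both inequalities. ∎

**Corollary A.3.** *In Lemma A.2, let $\gamma$ be fixed and $\mu\le\min\{d,2m/\gamma\}$. Then*
$$n\ge(\theta-\sigma)|U|-o(\theta d).$$

*Proof.* Take $\Lambda=\frac12\log(48m/\gamma)=(\frac12+o(1))\log m$, and divide by the coefficient of $n$. This coefficient tends to infinity, so the term $\mu\log(2/\gamma)$ contributes $o(d)$. For $\sigma=0$, use $\log p/\min\{\Lambda,\log2p\}=(1-o(1))\theta$. For $\sigma=1$, combine $n\ge|U|(\Lambda^{-1}\log R-1)-o(d)$ with $n\ge0$. ∎

To obtain the lower bound of Theorem 1, partition $[d]$ into $\mu=\lceil m\rceil$ sets of size at most $k$ and take $\gamma=1$.

### A.3 Sparse cubes

Given $\Delta$ partitions of $[d]$, call their parts *lines*. Parts of different partitions count as different lines, so each point lies on exactly $\Delta$ lines. Let $\Gamma(W)$ be the set of lines meeting $W\subseteq[d]$, and define the *deficiency*
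$$\operatorname{def}(W)=\Delta|W|-|\Gamma(W)|=\sum_{L\in\Gamma(W)}(|L\cap W|-1).$$

**Lemma A.4 (Expanding line systems).** *Let $a\ge1$ be real. Let $\Delta$, $t$ and $k\le d$ be positive integers with*
$$\frac dk\Big(\frac{9\Delta k}{t}\Big)^a\le\frac12.\tag{2}$$
*There are $\Delta$ partitions of $[d]$, each into at most $2t$ lines of size at most $\lceil d/t\rceil$, such that $\operatorname{def}(W)<a|W|$ whenever $1\le|W|\le3k$.*

*Proof.* Form each partition by giving the points independent uniform labels in $[t]$. Fix $W$ of size $w\le3k$ and expose its $\Delta w$ labels one at a time. The deficiency counts the labels that repeat an earlier label in the same partition. Each label does so with conditional probability at most $w/t$. By (2), $e\Delta w/t<1$. Hence, with $u=\lceil aw\rceil$,
$$\Pr[\operatorname{def}(W)\ge aw]\le\binom{\Delta w}{u}\Big(\frac wt\Big)^u\le\Big(\frac{e\Delta w}{t}\Big)^{aw}.$$
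The probability that some $W$ fails is therefore at most
$$\sum_{w=1}^{3k}\Big[\frac{ed}{w}\Big(\frac{e\Delta w}{t}\Big)^a\Big]^w.$$
The bracket is nondecreasing in $w$, and at $w=3k$ it is at most $1/2$ by (2). The sum is thus less than 1.

Take a successful outcome and split each line into as few pieces of size at most $\lceil d/t\rceil$ as possible. This leaves at most $2t$ lines per partition and increases no deficiency. ∎

**Lemma A.5 (Bounded overshoot).** *Let $(a,J)$ be either $(6/5,1)$, or $(a,2a)$ for a positive integer $a$. Let $M\ge1$ be an integer, put $\Delta=M+J+1$, and assume (2). Let $B$ be the point–line incidence matrix from Lemma A.4. For every $k$-sparse $x\in\{0,\dots,M\}^d$ there is a $0/1$ vector $y$ such that*
$$By-x\in\{0,\dots,J\}^d,$$
*and $By-x$ has at most $kM\lceil d/t\rceil$ nonzero entries.*

*Proof.* **Closure.** Start with $W=\operatorname{supp}x$. While some point outside $W$ lies on at least $J+1$ lines of $\Gamma(W)$, add it to $W$. Each addition raises the deficiency by at least $J+1$. After $2k$ additions we would have $|W|\le3k$ and $\operatorname{def}(W)\ge2(J+1)k\ge3ak$, contradicting Lemma A.4. The process therefore stops with $|W|\le3k$, and every point outside $W$ lies on at most $J$ lines of $\Gamma(W)$.

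**Peeling.** Let $S\subseteq W$ be nonempty, and call a line *shared* if it contains at least two points of $S$. We claim there is a nonempty $S'\subseteq S$ each of whose points lies on at most $J+1$ shared lines, and on at most $J$ lines meeting $S\setminus S'$.

If $J=2a$, the number of incidences between $S$ and shared lines is at most $2\operatorname{def}(S)<J|S|$. Some point lies on fewer than $J$ shared lines, and it can serve as $S'$.

Now let $(a,J)=(6/5,1)$. A point on at most one shared line can serve as $S'$, so suppose there is none. Call a point of $S$ *light* if it lies on exactly two shared lines. If a line meets $S$ in exactly two points, both light, this pair can serve as $S'$. Suppose there is no such line either.

Let each shared line $L$ pay $3/5$ to each of its light points and $2/5$ to each of its other points in $S$. If $|L\cap S|=2$, it pays at most 1. If $|L\cap S|\ge3$, it pays at most $\frac35|L\cap S|\le|L\cap S|-1$. Every point of $S$ receives at least $6/5$. Hence $\operatorname{def}(S)\ge\frac65|S|$, a contradiction. This proves the claim.

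**Choosing the lines.** We show by induction on $|S|$ that for each $S\subseteq W$ there is a set $Y\subseteq\Gamma(S)$ of $\sum_{i\in S}x_i$ lines such that each $i\in S$ lies on between $x_i$ and $x_i+J$ of them. The empty case is trivial.

Otherwise, choose $S'$ as above and take the set of lines given by induction for $S\setminus S'$. Each $i\in S'$ lies on at most $J$ of these lines. It also lies on at least $\Delta-J-1=M$ lines that meet $S$ only at $i$. Add $x_i$ of those. This changes the count at no other point of $S$, and completes the induction.

Let $y$ be the indicator of the set $Y$ obtained for $S=W$. Outside $W$, we have $x_i=0$ and $(By)_i\le J$ by closure. Finally, $By-x$ is supported on the union of the at most $kM$ lines of $Y$. ∎

*Proof of Theorem 3.* Implied constants depend only on $\delta$, and $m=d/k$ is large. Note that $d\ge m$.

First apply Lemma A.5 with
$$a=\lceil1/\delta\rceil,\qquad J=2a,\qquad M=\lfloor m^{1/2-\delta}\rfloor,\qquad t=\lfloor\delta d/(4\Delta)\rfloor.$$
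Then $\Delta=\Theta(M)$ and $t=\Theta(d/M)$. The left side of (2) is $O(m^{1-2\delta a})=O(1/m)$, so (2) holds. We obtain a matrix $B_1$ with at most $2\Delta t\le\delta d/2$ columns. For each admissible $x$ there is $y_1$ such that $z=B_1y_1-x$ has entries in $\{0,\dots,J\}$ and is $k'$-sparse, where
$$k'=kM\lceil d/t\rceil=O(kM^2)=O(d\,m^{-2\delta}).$$

Apply the lemma again, now with the pair $(6/5,1)$, sparsity $k'$, entry bound $J$, degree $\Delta'=J+2$ and $t'=\lfloor\delta d/(4\Delta')\rfloor$. The left side of (2) is $O((k'/d)^{1/5})$, so (2) holds again. We obtain a matrix $B_2$ with at most $\delta d/2$ columns, and for each such $z$ a vector $y_2$ with $w=B_2y_2-z\in\{0,1\}^d$.

Hence $x=B_1y_1-B_2y_2+w$, and $B=[\,B_1\mid -B_2\,]$ works. ∎

### A.4 The trainer's strategy

The following proposition and Lemma A.1 give the upper bound of Theorem 1. We apply Theorem 3 digit by digit. An incomplete leading digit would cost as much as a full one, so we first pack the leading digits of several coordinates together.

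**Proposition A.6.** *As $m\to\infty$, uniformly in $p\ge2$ and $\varepsilon$, there is a cube in $A$ of dimension at most $(\theta-\sigma+o(\theta))d$ whose $\varepsilon$-neighborhood contains $\Omega_k$.*

*Proof.* Fix $\delta\in(0,1/8)$, and put $b=\lceil1/\delta\rceil$ and $M=\lfloor m^{1/2-2\delta}\rfloor$. For large $m$, Theorem 3 handles entries up to $(b+2)M$ whenever the ratio of dimension to sparsity is at least $m/b$.

Let $\tau=1$ if $\sigma=0$. If $\sigma=1$, let $\tau$ be the largest integer strictly below $\varepsilon p$, so that $\tau\ge\varepsilon p/2$. In both cases $P=p/\tau\le2R$. Put
$$\ell=\max\{1,\lfloor\log_MP\rfloor\},\qquad K=\lceil P/M^\ell\rceil,\qquad c=\lceil b\log_MK\rceil.$$
Then $1\le K\le M$, $c\le b$, and
$$p/K\le\tau M^\ell,\qquad \ell+\log_MK\le\max\{1,\log_M4R\}.\tag{3}$$
Represent $x\in\Omega_k$ by its lift with entries in $[0,p)$.

**Leading digit.** Let $d'=c\lceil d/b\rceil$. We construct a cube of dimension at most $(1+\delta)d'$ such that every $x\in\Omega_k$ is congruent modulo $p$ to a point of the cube plus a $bk$-sparse integer vector $x'$ with entries in $[0,(b+2)\tau M^\ell]$. If $K=1$, take the cube $\{0\}$ and $x'=x$.

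Otherwise, split $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b$. Number the coordinates within a block $j=1,2,\dots$, and define vectors supported on that block by
$$u_i=\big(\lfloor M^ip/K^j\rfloor\big)_j,\qquad 0\le i<c.$$
Suppose the block meets $\operatorname{supp}x$. Choose $v_j\in\{0,\dots,K-1\}$ with $v_j\equiv\lfloor Kx_j/p\rfloor-1\pmod K$. The integer $v=\sum_jv_jK^{j-1}$ is less than $K^b\le M^c$, so we can write $v=\sum_{i<c}\alpha_iM^i$ with $0\le\alpha_i<M$.

Modulo $p$, the real number $vp/K^j$ lies in $v_jp/K+[0,p/K)$. Hence $x_j-vp/K^j$ is congruent to a number in $(0,2p/K)$. Also, $vp/K^j$ exceeds the $j$-th entry of $\sum_i\alpha_iu_i$ by an amount in $[0,bM]$. On this block, $x-\sum_i\alpha_iu_i$ therefore has an integer lift with entries in $[0,2p/K+bM]$. By (3), these entries are in the required range.

On blocks missing $\operatorname{supp}x$, take all $\alpha_i=0$. The coefficients of all blocks together form a $ck$-sparse vector in $\{0,\dots,M-1\}^{d'}$, and $d'/(ck)\ge m/b$. Take the cube of Theorem 3 in $\mathbb Z^{d'}$, and map it to $A$ by sending the basis vectors to the $u_i$ of the various blocks. Its image is the required cube.

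**Remaining digits.** Expand entrywise in base $M$:
$$\lceil x'/\tau\rceil=\sum_{i<\ell}M^iz_i,$$
where the top digit is allowed to be as large as $(b+2)M$. Each $z_i$ is $bk$-sparse. Theorem 3 gives one matrix $B$ such that $z_i=By_i+w_i$ with $0/1$ vectors $y_i,w_i$.

As generators, take $\tau M^i$ times each column of $B$ and each $e_j$, for every $i<\ell$. These at most $(1+\delta)\ell d$ generators produce $\tau\lceil x'/\tau\rceil$. If $\sigma=0$, this equals $x'$.

If $\sigma=1$, omit the $d$ generators $\tau e_j$ of level $i=0$. The others produce $\tau\lceil x'/\tau\rceil-\tau w_0$. In each coordinate this differs from $x'$ by at most $\tau<\varepsilon p$, so $x$ is still covered.

**Count.** We have $d'\le d\log_MK+\delta d+b$. By (3), the total number of generators is at most
$$(1+\delta)\,d\,\big(\max\{1,\log_M4R\}+\delta+b/d\big)-\sigma d=(1+O(\delta)+o(1))\,\theta d-\sigma d.$$
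Let $\delta\to0$. ∎

### A.5 The miss ratio

*Proof of Theorem 2.* The hypothesis says that $\theta/(\theta-\sigma)$ is bounded.

**Lower bound.** Fix $0<\gamma<(1-\lambda)/4$. Call a $k$-set $T$ *good* if at least a fraction $\gamma$ of $A_T$ is covered at round $n$. Then
$$1-\bar r_n\le\gamma+\Pr[T\text{ is good}].$$
Start with $U=\emptyset$. While some good $T$ has $|T\setminus U|\ge\gamma k$, replace $U$ by $U\cup T$. This takes at most $\min\{d,m/\gamma\}$ steps, so Corollary A.3 gives $|U|\le(\lambda+o(1))d$. At the end, every good $T$ satisfies $|T\setminus U|<\gamma k$.

If $k\le1/\gamma$, every good $T$ is contained in $U$. This has probability at most $(|U|/d)^k\le\lambda^k+o(1)$.

If $k>1/\gamma$, the hypergeometric variable $|T\setminus U|$ has mean at least $(1-\lambda-o(1))k$ and variance at most $k/4$. For good $T$, it falls below its mean by at least $(1-\lambda)k/2$. By Chebyshev's inequality, this has probability at most $\gamma/(1-\lambda)^2$.

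In both cases $1-\bar r_n\le\lambda^k+O_\lambda(\gamma)+o(1)$. Let $\gamma\to0$.

**Upper bound.** Split $[d]$ into $s=\lceil\log m\rceil$ nearly equal groups, and play the cube of Proposition A.6 for each group in turn. Since $\log(m/s)\sim\log m$, each group takes at most $(1+o(1))(\theta-\sigma)d/s$ rounds. At round $n$, the union $U$ of the completed groups has size at least $(\lambda-o(1))d$.

The data contain the sum of the completed cubes. Since the metric is the sup metric, every $k$-sparse vector supported on $U$ is covered. Thus
$$1-\bar r_n\ge\Big(\frac{|U|-k}{d}\Big)^k\ge(\lambda-o(1))^k\ge\lambda^k-o(1).$$
The last step is uniform in $k$ because $k\lambda^{k-1}$ is bounded. ∎

### A.6 Consequences

*Proof of Corollary 4.* All data and queries lie on the grid of mesh $g/(pq)$, so a query is covered only if it belongs to $D_n$. Put $s=p/g$, and suppose $\Omega_1\subseteq D_n$.

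The set $\Omega_1$ meets $d(s-1)+1$ cosets of $H_{\rm train}$, while $D_n$ meets at most $n$. Moreover, the $2n$ elements $\omega_i,h_i$ generate an abelian group containing a copy of $(\mathbb Z/p\mathbb Z)^d$, so $2n\ge d$. Together these give $n\ge ds/2$.

Now repeat the proof of Lemma A.2 with $T_j=\{j\}$, $\gamma=1$ and $\eta=0$, without reducing the coefficient sums modulo $p$. This version allows arbitrary $h_i\in\mathbb T^d$, and gives
$$d\log g\le d\log p\le\tfrac n2\log(24d)+d=O(n\log2d).$$
This proves the lower bound.

For the upper bound, wait for the first $d(s-1)+1$ queries. Every point of $\Omega_1$ is one of them plus a multiple of some $e_j/g$. If $g=1$, we are done. Otherwise the axes of $(\frac1g\mathbb Z/\mathbb Z)^d\subseteq H_{\rm train}$ lie in a cube of dimension $O(d+d\log g/\log2d)$. This follows from Proposition A.6 for large $d$, and from binary expansion for bounded $d$. Apply Lemma A.1. ∎

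*Proof of Corollary 5.* Fix $\delta\in(0,1/4)$, and put $\ell=\lfloor(\frac12-2\delta)\log_\beta n\rfloor$ and $d=\lceil n/\ell\rceil$. For large $n$, we have $\beta^\ell\le d^{1/2-\delta}$. By Theorem 3 with $k=1$, a cube of dimension at most $(1+\delta)d$ contains every $\beta^ie_j$ with $0\le i<\ell$. Its image under $e_j\mapsto\beta^{\ell(j-1)}$ contains all the required powers.

To make the generators distinct, discard zeros and repeatedly replace an equal pair $h,h$ of least absolute value by $h,2h$. This loses no subset sum. The process terminates because each value treated permanently retains one generator. Letting $\delta\to0$ gives the upper bound.

Conversely, suppose $r$ integers suffice, and fix a representation of each power. Let $X_0,\dots,X_{n-1}$ be independent and uniform on $\{0,\dots,\beta-1\}$. The sum $\sum_iX_i\beta^i$ has entropy $n\log\beta$. It is a combination of the $r$ integers in which each coefficient is a sum of some of the $X_i$, and so has variance at most $n\beta^2$. By (1), $n\log\beta\le\frac r2\log(24n\beta^2)$, which is the lower bound. ∎

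**Remark A.7 (Non-commuting primitives).** Let $d\ge2$, and let $\mathfrak A_5^d$ act on itself by left multiplication, with exact coverage and the identity as first query. Evaluator $j$ owns the $j$-th factor. We use Barrington's commutator recursion [14].

Label the evaluators by distinct binary strings of length $2^t\le2\lceil\log d\rceil$. For a bit pattern $\pi$ on a set $I$ of positions and $a\in\mathfrak A_5$, let $a^\pi$ equal $a$ at the evaluators matching $\pi$ and the identity elsewhere. We build a list $L_I$ whose ordered subproducts include every $a^\pi$.

If $|I|=1$, list all 120 such elements. Otherwise split $I$ into halves $I_1,I_2$, and split $\pi$ accordingly. Every element of $\mathfrak A_5$ is a commutator, and
$$(aba^{-1}b^{-1})^\pi=a^{\pi_1}\,b^{\pi_2}\,(a^{-1})^{\pi_1}\,(b^{-1})^{\pi_2}.$$
So the concatenation $L_I=L_{I_1}L_{I_2}L_{I_1}L_{I_2}$ works. Playing the list for all $2^t$ positions from right to left covers all $d$ factors in $120\cdot4^t=O(\log^2d)$ rounds.
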